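\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand*{\MM}{\mathfrak{M}}
\newcommand*{\NN}{\mathfrak{N}}
\newcommand*{\EE}{\mathbb{E}}
\newcommand*{\Sel}{\mathrm{Sel}}
\newcommand*{\Word}{\mathrm{Word}}
\newcommand*{\bb}[1]{\boldsymbol{#1}}

\title{Description Complexity of Unary Structures\\ over Growing Vocabularies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the size of the shortest first-order sentence that identifies a unary structure among the structures of the same size, where each literal, binary connective and quantifier costs one unit. For a fixed number $k$ of predicates, Jaakkola, Kuusisto and Vilander showed that the expected value of this description complexity, for a uniformly random structure with $n$ points, is asymptotic to $3n/2^k$. We let $k$ grow with $n$ and prove that their law holds if and only if $2^k\le(2+o(1))\sqrt n$. More generally, as $n\to\infty$ with $k$ arbitrary, the expected description complexity is asymptotic to
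\[
\max\Big(\frac{3n}{2^k},\ \frac{n}{2^k}+\frac{H}{\log_2 H},\ 4k\Big),
\]
where $H$ is the Shannon entropy of the isomorphism class of the random structure. We also show that, as $k\to\infty$, the additive term $15k2^k$ in their upper bound can be lowered to $(1+o(1))2^k$ and no further. The main construction is a formula whose counting variables also store data, partly in the order in which they are quantified.
\end{abstract}

\section{Introduction}

This paper concerns the length of first-order descriptions of Boolean tables. A table with $n$ rows and $k$ columns is a model with $n$ points and $k$ unary predicates. Its \emph{description complexity} $C(\MM)$ is the least size of a sentence of first-order logic FO that separates $\MM$ from every non-isomorphic model with $n$ points. Up to isomorphism, the model is determined by how often each of the $t=2^k$ possible rows, or \emph{types}, occurs in it.

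Let $m$ and $m'$ be the largest and the second largest of these type counts. Jaakkola, Kuusisto and Vilander \cite{JKV} proved that
\begin{equation}\label{eq:old}
3m'-3\ \le\ C(\MM)\ \le\ \min(3m,6m')+15k2^k .
\end{equation}
They deduced that for fixed $k$, a uniformly random model satisfies
\begin{equation}\label{eq:law}
\EE[C]\sim 3n/2^k .
\end{equation}
With $k$ fixed, the last term of \eqref{eq:old} is a constant. For a random table, however, it exceeds the other terms already at about $\frac12\log_2 n$ columns. This raises two questions. How far can the term $15k2^k$ be reduced, and for how many columns does \eqref{eq:law} remain true?

A description has three tasks. It must count points, it must contain the information that distinguishes the model from the other likely ones, and it must mention the predicates. Each task gives a lower bound, and one might expect the three costs to add up. We show that, to a large extent, the same symbols can serve two tasks at once.

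\subsection{Contributions}

Concerning upper bounds, we show that as $n\to\infty$, every model, with any number $k$ of unary predicates, satisfies
\[
C(\MM)\le(1+o(1))\max\Big(3m,\ m+\frac{D}{\log_2 D},\ 4k\Big).
\]
Here $D=kn-H_B(\MM)$, and the Boltzmann entropy $H_B(\MM)$ is the logarithm of the size of the isomorphism class of $\MM$ (Theorem~\ref{thm:upper}). We also show that the least number that can replace $15k2^k$ in \eqref{eq:old} is asymptotic to $2^k$ as $k\to\infty$ (Corollary~\ref{cor:constant}).

For uniformly random models we prove a matching lower bound. This determines $\EE[C]$ asymptotically for \emph{every} growth rate of $k$ (Theorem~\ref{thm:expected}). Table~\ref{tab} lists some cases. There are two sharp thresholds (Corollary~\ref{cor:thresholds}). The law \eqref{eq:law} holds exactly as long as $2^k\le(2+o(1))\sqrt n$. At the other end, four symbols per column are enough exactly when $\log_2k\ge(\frac14-o(1))n$. Between the thresholds, the answer depends on the entropy of the random isomorphism class.

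\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
Shape of the table & $\EE[C]$ is asymptotic to\\ \hline
$t\le(2+o(1))\sqrt n$ & $3n/t$\\
$t\sim\alpha\sqrt n$, \ $\alpha\ge2$ & $n/t+t/2$\\
$t=n^{\beta+o(1)}$, \ $\frac12<\beta<1$ & $\frac{1-\beta}{2\beta}\,t$\\
$t=n^{\beta+o(1)}$, \ $\beta>1$ & $(\beta-1)n$\\
$k/\log_2 n\to\infty$ and $\log_2 k\le(\frac14+o(1))n$ & $kn/\log_2(kn)$\\
$\log_2 k\ge(\frac14-o(1))n$ & $4k$
\end{tabular}
\caption{Uniformly random models with $n\to\infty$ points, $k$ predicates and $t=2^k$ types. The numbers $\alpha$ and $\beta$ are constants.}
\label{tab}
\end{table}

Both thresholds rest on explicit formulas. The formulas of \cite{JKV} count to $m$ with about $m$ quantifiers and $m$ equalities. We arrange these same symbols so that they also hold $(2-o(1))m\log_2m$ bits, which the sentence itself can read. Half of the bits lie in the equalities and half in the order of the quantifiers. Similarly, a predicate that is neither empty nor full has to occur both positively and negatively, and we store $(4-o(1))\log_2k$ bits of its column in those two occurrences.

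\subsection{Related work and techniques}

The closest work is \cite{JKV}. We use its size measure and its lower bound. We also use its observations that one block of quantifiers can count all types, and that one-sided bounds on the counts suffice when $n$ is known. An earlier article by the same authors \cite{JKVstacs} relates description complexity to entropy for modal logics, and shows that almost all models over a fixed vocabulary of higher arity need long FO-descriptions. Growing unary vocabularies appear in the work of Hella and V\"a\"an\"anen \cite{HV}. They prove that saying ``all $2^k$ types are realized'' takes exponential size in existential logic but only linear size in FO. Pikhurko and Verbitsky \cite{PV} study the identification of a structure among those of the same size, and Carmosino et al.\ \cite{CFIKLS} study the definition of Boolean functions. These two papers measure quantifier rank or the number of quantifiers rather than size. We know of no earlier asymptotic determination of $\EE[C]$ for growing vocabularies beyond what \eqref{eq:old} gives.

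Several of our tools are classical. Lower bounds by counting formulas go back to Riordan and Shannon \cite{RS}. Cutting the data into short records with a cheap decoder is Lupanov's principle of local coding \cite{Lupanov}, and bounds of the form $H/\log H$ are familiar for Boolean circuits; see Pippenger \cite{Pippenger}. Our decoders are the quantified Boolean formulas of Stockmeyer and Meyer \cite{SM,Stockmeyer}. We use the standard device of letting one copy of a subformula serve many arguments \cite{FR}, and a checksum in the manner of Berger \cite{Berger}. What we add is the storage of data in symbols that the sentence needs for other reasons.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:upper} constructs the formulas, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:expected} combines them for random models. Section~\ref{sec:entropy} discusses the consequences for entropy, and Section~\ref{sec:conclusion} lists open questions.

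\section{Preliminaries}\label{sec:prelim}

Logarithms are binary, and $[N]=\{0,\dots,N-1\}$. Let $\tau=\{P_0,\dots,P_{k-1}\}$ be a unary vocabulary with $k\ge1$, and let $t=2^k$. Formulas are built from the \textbf{literals} $x=y$, $x\ne y$, $P(x)$ and $\neg P(x)$ using $\land$, $\lor$, $\exists$ and $\forall$. As in \cite{JKV}, the \textbf{size} $|\varphi|$ counts literals, binary connectives and quantifiers. Thus a formula with $a$ literals and $q$ quantifiers has size $2a+q-1$. We write $\neg\varphi$ for the negation normal form of the negation of $\varphi$, which has the same size, and we treat $\to$ and $\leftrightarrow$ as abbreviations. Passing to prenex form preserves the numbers of literals and quantifiers.

A \textbf{model of size $n$} is a $\tau$-structure with domain $[n]$. A sentence \textbf{defines} such a model $\MM$ if its models of size $n$ are exactly those isomorphic to $\MM$. The \textbf{description complexity} $C(\MM)$ is the least size of a defining sentence.

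A \textbf{type} is a subset $\pi\subseteq\tau$, which we also view as a number in $[t]$. The \textbf{count} $|\pi|_\MM$, or $|\pi|$, is the number of points that satisfy exactly the predicates in $\pi$. We write $m$ and $m'$ for the first two entries when the $t$ counts are listed in non-increasing order. A predicate is \textbf{constant} in $\MM$ if it is interpreted as $\emptyset$ or $[n]$.

The \textbf{Boltzmann entropy} $H_B(\MM)$ is the logarithm of the number of models of size $n$ isomorphic to $\MM$. We call
\[
D(\MM):=kn-H_B(\MM)=kn-\log n!+\sum_\pi\log|\pi|!
\]
the \textbf{deficiency} of $\MM$. A \textbf{random model} is drawn uniformly from the $2^{kn}$ models of size $n$. It is isomorphic to $\MM$ with probability $2^{-D(\MM)}$. Hence $H:=\EE[D]$ is the Shannon entropy of its isomorphism class.

More generally, let $\overline c=(c_1,\dots,c_r)$ be a tuple of non-negative integers with sum $\nu$. We define $D(\overline c)$ by letting $2^{-D(\overline c)}$ be the probability that $\nu$ balls, thrown independently and uniformly into $r$ bins, produce the counts $\overline c$. The empty tuple has $D=0$. Then $D(\MM)$ is the value of $D$ on the tuple of counts of $\MM$.

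\begin{lemma}\label{lem:def}
\begin{enumerate}
\item[(a)] For the concatenation of two tuples, $D(\overline c\,\overline d)\ge D(\overline c)+D(\overline d)$.
\item[(b)] A tuple $\overline c$ has at most $2D(\overline c)+1$ non-zero entries.
\item[(c)] Every model of size $n$ satisfies $\max(\frac12\log n,\ kn-n\log n)\le D(\MM)\le kn$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), condition on the event that the bins of $\overline c$ receive the right total number of balls. The conditional probability of $\overline c\,\overline d$ is $2^{-D(\overline c)}2^{-D(\overline d)}$.

For (b), note that $D$ is non-negative and does not depend on the order of the entries, and that $D\ge1$ on a pair of positive integers. Pair up the non-zero entries and apply (a).

For (c), an isomorphism class has between $1$ and $n!$ members. It also determines the cardinality of $P_0$, so its probability is at most $\max_j\binom nj2^{-n}\le n^{-1/2}$.
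\end{proof}

All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. Unless we say otherwise, limits are taken along an \emph{arbitrary} sequence of pairs $(n,k)$ with $n\to\infty$.

\section{Upper bound formulas}\label{sec:upper}

The main goal of this section is the following bound, which applies to every model.

\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$ there is $n_0$ such that for all $n\ge n_0$, all $k\ge1$ and all models $\MM$ of size $n$, we have $C(\MM)\le(1+\varepsilon)F(\MM)$, where
\[
F(\MM):=\max\Big(3m,\ m+\frac{D(\MM)}{\log D(\MM)},\ 4k\Big).
\]
\end{theorem}

We first set up some notation. All models in the constructions have at least two points. Let $S$ be a large integer, to be thought of as the size we can afford. Put
\[
L:=\lceil\log S\rceil,\qquad b:=4^{\lceil\log L\rceil},\qquad R:=2^L/b^2,\qquad\rho:=\log R .
\]
Then $\rho$ is an integer, $\rho\sim L$, and $bR=2^L/b\le2S/L^2$. In Lemmas~\ref{lem:label}--\ref{lem:count}, a term $o(S)$ stands for a bound that depends on $S$ alone.

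We reserve a variable $x_*$, which may be free in all auxiliary formulas. Another variable represents the \textbf{bit} $1$ if it equals $x_*$, and the bit $0$ otherwise. A bold letter such as $\bb i$ is a tuple of variables used as bits, and $i$ is the word or number it represents. In this way a quantified Boolean formula becomes an FO-formula of the same size. The proof that such formulas are PSPACE-complete gives the following.

\begin{proposition}[\cite{SM,Stockmeyer}]\label{prop:qbf}
Let $\mathcal L\subseteq\{0,1\}^*$ be decidable in polynomial space. For every $r$, the set $\mathcal L\cap\{0,1\}^r$ is defined by a quantified Boolean formula with $r$ free variables and size polynomial in $r$.
\end{proposition}

Call a condition on $L^{O(1)}$ bits \textbf{easy} if a fixed algorithm decides it in space $L^{O(1)}$, given $L^{O(1)}$ further bits of parameters. By Proposition~\ref{prop:qbf}, an easy condition has a formula of size $L^{O(1)}=o(S)$. We write easy conditions such as $i<N$ directly into formulas.

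Let $\bb i$ have $r$ bits, and let $\alpha_0,\dots,\alpha_{N-1}$ be formulas with $N\le2^r$. The \textbf{selector} $\Sel_{\bb i}(\alpha_i)$ says that $i<N$ and $\alpha_i$ holds. It is a decision tree with nodes $(x=x_*\land\cdots)\lor(x\ne x_*\land\cdots)$ and with $x_*\ne x_*$ at the unused leaves. Its size is $\sum_i|\alpha_i|+O(2^r)$. Finally, $\mathrm{Type}(\bb\pi,z)$ is the formula of size $O(k)$ saying that $z$ has the type $\pi$.

A selector spends several symbols on each alternative. The next lemma reduces this to essentially one symbol, and at the same time attaches to each alternative a label of $\rho$ bits.

\begin{lemma}\label{lem:label}
Let $A\le S$, let $f:[A]\to[R]$, and let $\gamma_0(z),\dots,\gamma_{A-1}(z)$ be formulas, possibly with other free variables. There is a formula $\Gamma(\bb i,\bb p,z)$ of size at most $\sum_i(|\gamma_i|+1)+o(S)$, where $\bb i$ has $L$ bits and $\bb p$ has $\rho$ bits, with the following properties.
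\begin{enumerate}
\item[(a)] If $i<A$, $p=f(i)$ and $\gamma_i(z)$ holds, then $\Gamma(\bb i,\bb p,z)$ holds.
\item[(b)] The converse is true whenever each of $\gamma_0,\dots,\gamma_{A-1}$ is false for some value of $z$, the other variables being kept fixed.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $i=jb+s$ with $s\in[b]$, so that $\bb i$ splits into tuples $\bb j$ and $\bb s$. Take fresh variables $y_{s,p}$ for $s\in[b]$ and $p\in[R]$. For $jb<A$, let
\[
\beta_j:=\bigvee_{s\in[b],\ jb+s<A}\gamma_{jb+s}\big(y_{s,f(jb+s)}\big),
\]
and define
\[
\Gamma:=\forall\overline y\,\big(\Sel_{\bb s\bb p}(y_{s,p}\ne z)\lor\Sel_{\bb j}(\beta_j)\big).
\]
The formulas $\beta_j$ have total size at most $\sum_i(|\gamma_i|+1)$. The rest has size $O(bR+2^L/b)=o(S)$.

If $jb\ge A$, then $\Gamma$ is false, as required. Otherwise $\Gamma$ says that $\beta_j$ holds for all $\overline y$ with $y_{s,p}=z$. This gives (a). For (b), suppose that the premise of (a) fails, and set $y_{s,p}=z$. If a disjunct of $\beta_j$ uses this variable, then it is the disjunct with index $i$, and $p=f(i)$. So that disjunct is false. The other disjuncts use pairwise different variables of $\overline y$, and can therefore be falsified simultaneously.
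\end{proof}

When the alternatives are equalities, the other side of each equality can hold $\rho$ more bits. This gives a read-only memory.

\begin{lemma}\label{lem:word}
Let $w_0,\dots,w_{N-1}\in\{0,1\}^r$, where $1\le r\le L^2$ and $Nr\le2\rho S$. There is a formula $\Word(\bb j,\bb w)$ of size at most $Nr/\rho+o(S)$ that holds if and only if $j<N$ and $w=w_j$. Here $\bb j$ may be any tuple of at most $2L$ bits.
\end{lemma}
\begin{proof}
Concatenate the words, pad with zeros, and cut the result into $A=\lceil Nr/2\rho\rceil$ \textbf{cells} of $2\rho$ bits. View cell $i$ as a pair $(f(i),g(i))\in[R]^2$. Apply Lemma~\ref{lem:label} to $f$ and $\gamma_i(z):=(z=u_{g(i)})$, where $u_0,\dots,u_{R-1}$ are fresh variables. Part (b) applies because there are at least two points. The formula
\[
\mathrm{Cell}(\bb i,\bb p,\bb q):=\forall\overline u\,\exists z\,\big(\Sel_{\bb q}(z=u_q)\land\Gamma(\bb i,\bb p,z)\big)
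\]
says that $i<A$, $p=f(i)$, and $u_q=u_{g(i)}$ for all $\overline u$. The last condition means $q=g(i)$. The size is at most $2A+o(S)$. Now put
\[
\Word(\bb j,\bb w):=j<N\land\forall\bb a\,\big(a<r\to\exists\bb i\,\bb p\,\bb q\,(\mathrm{Cell}(\bb i,\bb p,\bb q)\land E)\big).
\]
The easy condition $E$ says that position $jr+a$ of the concatenation lies in cell $i$, and that the corresponding bit of the pair $(p,q)$ equals bit $a$ of $w$.
\end{proof}

We now come to the central construction. Counting to $m$ uses $m$ equalities of the form $z=x_i$. Their right-hand sides are taken, so they cannot hold the numbers $g(i)$ as above. Instead, we record $g(i)$ in the \emph{position of the quantifier} $\exists x_i$.

\begin{lemma}\label{lem:count}
Let $m\le A\le S$ and $f,g:[A]\to[R]$. A \textbf{query} is either $\mathsf{count}(\pi,c)$, with $\pi$ a type and $0\le c\le m$, or $\mathsf{read}(i,p,q)$, with $i\in[A]$ and $p,q\in[R]$. There is a formula $\mathrm{Ask}(\bb\kappa)$ of size at most $m+2A+O(k)+o(S)$, where $\bb\kappa$ codes a query in $k+O(L)$ bits, such that in every model with at least two points:
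\begin{enumerate}
\item[(a)] $\mathrm{Ask}$ holds for $\mathsf{count}(\pi,c)$ if and only if $|\pi|\le c$;
\item[(b)] $\mathrm{Ask}$ holds for $\mathsf{read}(i,f(i),g(i))$;
\item[(c)] if $\mathrm{Ask}$ holds for $\mathsf{read}(i,p,q)$, then $p=f(i)$ and $q\le g(i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take fresh variables $x_0,\dots,x_{m-1}$ and $u_0,\dots,u_{R-1}$. Let $\Gamma$ be given by Lemma~\ref{lem:label} for $f$ and
\[
\gamma_i(z):=\begin{cases}z=x_i&\text{if }i<m,\\ z=u_{g(i)}&\text{if }m\le i<A.\end{cases}
\]
Both parts of that lemma apply. Let $X_q$ be the possibly empty list of those $x_i$ with $g(i)=q$, and let $\mathsf Q$ be the prefix
\[
\forall u_0\,\exists X_0\,\forall u_1\,\exists X_1\cdots\forall u_{R-1}\,\exists X_{R-1}.
\]
The tuple $\bb\kappa$ consists of one bit for the kind of the query and of fields $\bb\pi,\bb c,\bb i,\bb p,\bb q$. Define
\[
\mathrm{Ask}(\bb\kappa):=\mathsf Q\,\forall z\,\Big(\mathrm{Target}\to\exists\bb i'\bb p'\,\big(\mathrm{Allowed}\land\Gamma(\bb i',\bb p',z)\big)\Big),
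\]
where the two auxiliary formulas branch on the kind of the query as follows.
\[
\begin{array}{l|ll}
&\mathrm{Target}&\mathrm{Allowed}\\ \hline
\mathsf{count}(\pi,c)&\mathrm{Type}(\bb\pi,z)&i'<c\\
\mathsf{read}(i,p,q)&\Sel_{\bb q}(z=u_q)&i'=i\land p'=p
\end{array}
\]
The prefix $\mathsf Q$ has $m+R$ quantifiers, the single copy of $\Gamma$ has size at most $2A+o(S)$, and the rest has size $O(k+R)+L^{O(1)}$.

For the query $\mathsf{count}(\pi,c)$, the formula is equivalent to
\[
\mathsf Q\,\forall z\,\Big(\mathrm{Type}(\bb\pi,z)\to\bigvee_{i<c}z=x_i\Big).
\]
The quantifiers $\forall u_q$ are now vacuous, so this says that $|\pi|\le c$.

For the query $\mathsf{read}(i,p,q)$, the formula holds if and only if $p=f(i)$ and $\mathsf Q\,\gamma_i(u_q)$ is true. If $i\ge m$, the latter means $q=g(i)$. If $i<m$, it is the sentence $\mathsf Q\,(u_q=x_i)$. This is true exactly when $x_i$ is chosen after $u_q$, that is, when $q\le g(i)$.
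\end{proof}

The one-sided error in (c) will be removed by a checksum. Before that, we prepare the data to be stored.

\begin{lemma}\label{lem:record}
There is an algorithm, the \textbf{decoder}, with the following property. For every model $\MM$ of size $n$ and integer $W\ge1$, there is a list of at most $D(\MM)/W+1$ binary words, called \textbf{records}, of length
\[
W+2+2k+2\lceil\log(n+1)\rceil .
\]
Given $n,k,W$, any word of this length and a type $\pi$, the decoder uses space polynomial in $W+k+\log n$ and returns a number or rejects. For each $\pi$, it rejects all records of the list but one, and on that record it returns $|\pi|_\MM$.
\end{lemma}
\begin{proof}
List the counts of $\MM$ in the order of the types. Repeatedly cut off the shortest initial segment with $D>W$. When there is no such segment, the remainder, if non-empty, is the last segment. By Lemma~\ref{lem:def}(a) there are at most $D(\MM)/W+1$ segments. Each consists of a possibly empty tuple $\overline c$ with $D(\overline c)\le W$, followed by one more entry. Its record contains its first and last type, its last entry, the sum $\nu$ of $\overline c$, and an index of $W+2$ bits that identifies $\overline c$ when $\overline c$ is non-empty.

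To define the index, consider the tuples $\overline d$ that have the same length $r$ and sum $\nu$ as $\overline c$ and have at most $2W+1$ non-zero entries. Written as lists of their non-zero entries with positions, they can be enumerated in the allowed space. We have
\[
D(\overline d)=\nu\log r-\sum_{j=1}^\nu\log j+\sum_i\sum_{j=1}^{d_i}\log j .
\]
This is a signed sum of at most $3n$ logarithms of integers bounded by $\max(n,t)$. Evaluating each to precision $1/(3n)$, we compute in the allowed space a value $\tilde D(\overline d)$ within distance $1$ of $D(\overline d)$.

Keep the tuples with $\tilde D\le W+1$. By Lemma~\ref{lem:def}(b), $\overline c$ is among them. Each kept tuple has probability at least $2^{-W-2}$, so there are at most $2^{W+2}$ of them. The index is the position of $\overline c$ among the kept tuples. The decoder rejects if the word is malformed or $\pi$ lies outside the segment. Otherwise it repeats the enumeration and reads off the count.
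\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $D=D(\MM)$ and let $S:=\lceil F(\MM)\rceil$. By Lemma~\ref{lem:def}(c), $D$ and $S$ tend to infinity with $n$, uniformly in $k$ and $\MM$. All estimates below are uniform in this sense. Since $\rho\sim L\ge\log D-\log\log D$ and $D/\log D\le S$, we have
\begin{equation}\label{eq:Drho}
D/\rho\le D/\log D+o(S).
\end{equation}
If $k>\log^2n$, then $D\sim kn$ by Lemma~\ref{lem:def}(c), and hence
\begin{equation}\label{eq:knrho}
kn/\rho\le D/\log D+o(S)\le2S .
\end{equation}
We construct a defining sentence of size at most $S+o(S)$ in three cases.

\medskip\noindent\textbf{Case 1: $k\le\log^2n$.}
By Lemma~\ref{lem:def}(b) we have $n\le m(2D+1)$, so $S\ge n^{1/3}$ for large $n$. Thus $\log n=O(L)$ and $k=O(L^2)$.

Let $B:=L^2$. A \textbf{page} is a sequence of $B$ cells $(p_s,q_s)\in[R]^2$, $s\in[B]$, that satisfies the checksum condition
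\begin{equation}\label{eq:check}
p_0R+p_1=q_0+\dots+q_{B-1}.
\end{equation}
Its \textbf{content} is the word of $(2B-2)\rho$ bits formed by all entries except $p_0$ and $p_1$. As $B\le R$, every word of this length is the content of a page.

Choose $W$ so that the records of Lemma~\ref{lem:record} have exactly this length. Then $W=(2B-2)\rho-O(L^2)\sim2B\rho$. Let $N$ be the number of records, and turn each into a page. By \eqref{eq:Drho},
\[
2NB\le2BD/W+2B\le D/\log D+o(S).
\]
So $A:=\max(m,NB)\le S$ for large $n$. Let $(f(jB+s),g(jB+s))$ be cell $s$ of page $j$, and let $f$ and $g$ be zero on the rest of $[A]$. With $\mathrm{Ask}$ from Lemma~\ref{lem:count}, our sentence is
\[
\exists x_*\,\forall\bb\pi\,\exists\bb j\,\bb c\,\bb p_0\bb q_0\cdots\bb p_{B-1}\bb q_{B-1}\,\Big(\mathrm{Valid}\land\forall\bb\kappa\,\big(\mathrm{Due}\to\mathrm{Ask}(\bb\kappa)\big)\Big).
\]
Here $\mathrm{Valid}$ says that $j<N$ and $c\le m$, that the cells $(p_s,q_s)$ form a page, and that the decoder returns $c$ on its content and $\pi$. The formula $\mathrm{Due}$ says that $\kappa$ is $\mathsf{count}(\pi,c)$ or one of the queries $\mathsf{read}(jB+s,p_s,q_s)$ with $s\in[B]$. Both conditions are easy. The size is therefore at most
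\[
m+2A+o(S)\le\max(3m,\ m+D/\log D)+o(S).
\]

The sentence holds in $\MM$: for each $\pi$, choose the page whose record gives its count. Conversely, let $\NN$ be a model of size $n$ that satisfies the sentence, and consider the witnesses for a type $\pi$. The read queries give $p_s=f(jB+s)$ and $q_s\le g(jB+s)$ for all $s$. The guessed page and page $j$ both satisfy \eqref{eq:check}, with the same left-hand side. So all these inequalities are equalities, the two pages coincide, and $c=|\pi|_\MM$. The count query now gives $|\pi|_\NN\le|\pi|_\MM$. This holds for every $\pi$, and both sides sum to $n$. Hence $\NN\cong\MM$.

\medskip\noindent\textbf{Case 2: $\log^2n<k\le2^{\sqrt n}$.}
Here $\log(kn)=o(\min(k,n))$ and $S\ge(1-o(1))kn/\log(kn)$, so $n+k=o(S)$. We use a sentence of the form
\begin{equation}\label{eq:enum}
\exists x_*\,\exists v_0\cdots\exists v_{n-1}\,\Big(\big(\forall z\bigvee_{a<n}z=v_a\big)\land\psi\Big).
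\end{equation}
In a model of size $n$, the first conjunct makes $a\mapsto v_a$ a bijection. By \eqref{eq:knrho}, we can apply Lemma~\ref{lem:word} to the $kn$ one-bit words given by $w_{ak+i}=1$ if and only if $a\in P_i^\MM$. Let $\bb a$ have $\lceil\log n\rceil$ bits, let $\bb i$ have $\lceil\log k\rceil$ bits, and put
\begin{align*}
\psi:=\forall\bb a\,\bb i\,\Big((a<n\land i<k)\to\exists z\,\bb j\,\bb w\,\big(&\Sel_{\bb a}(z=v_a)\land j=ak+i\land\Word(\bb j,\bb w)\\
&\land(w=1\leftrightarrow\Sel_{\bb i}(P_i(z)))\big)\Big).
\end{align*}
This says that $a\mapsto v_a$ is an isomorphism from $\MM$. The size of \eqref{eq:enum} is at most $kn/\rho+O(n+k)+o(S)$, which suffices by \eqref{eq:knrho}.

\medskip\noindent\textbf{Case 3: $k>2^{\sqrt n}$.}
Now $n<L^2$, so a whole column fits into the input of an easy condition. Also \eqref{eq:knrho} applies for large $n$. We again use \eqref{eq:enum}, this time with $\psi:=\psi^0\land\psi^+\land\psi^-$. Let $h$ be the number of non-constant predicates of $\MM$. The formula $\psi^0$ is a universally quantified conjunction of $k-h$ literals that fixes the constant predicates. It is omitted if $h=k$.

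Let $\sigma:=2\rho-\lceil\log(n+1)\rceil$ and $r:=\max(0,n-2\sigma)$. Given $w\in\{0,1\}^n$, pad it with zeros to length $2\sigma+r$ and split it into words $w^+,w^-,w^0$ of lengths $\sigma,\sigma,r$. We call $w^0$ the \textbf{tail} of $w$. Let $\mathrm{tag}^\pm(w)$ consist of the number of ones in $w$, followed by $w^\pm$. A tag has $2\rho$ bits, and we view it as a pair in $[R]^2$. We write $z\in w$ for the formula of size $O(n)$ saying that $z=v_a$ for some $a$ such that bit $a$ of $w$ is $1$.

To define $\psi^+$, list the non-constant predicates as $Q_0,\dots,Q_{h-1}$, and let $(f(i),g(i))$ be $\mathrm{tag}^+$ of the column of $Q_i$ in $\MM$. Choose the order so that $g$ is non-decreasing. Each set $g^{-1}(q)$ is then an interval, and membership in a fixed interval has a formula of size $O(L)$. A selector over $\bb q$ thus expresses $q=g(i)$ in size $O(RL)=o(S)$. Let $\Gamma^+$ be given by Lemma~\ref{lem:label} for $f$ and $\gamma_i(z):=\neg Q_i(z)$. Let $\Word$ store the tails of the columns of $Q_0,\dots,Q_{h-1}$; if $r=0$ it is omitted. Define
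\begin{align*}
\psi^+:=\forall\bb i\,\bb p\,\Big(i<h\to\exists\bb q\,\bb w\,\big(&q=g(i)\land\Word(\bb i,\bb w^0)\land\mathrm{Fit}^+\\
&\land\forall z\,(z\in w\to\neg\Gamma^+(\bb i,\bb p,z))\big)\Big).
\end{align*}
The easy condition $\mathrm{Fit}^+$ says that $\mathrm{tag}^+(w)=(p,q)$, or else that no word in $\{0,1\}^n$ with the same tail as $w$ has this tag.

For $\psi^-$, use $\mathrm{tag}^-$ in the same way to get a list $Q'_0,\dots,Q'_{h-1}$ and functions $f',g'$. Let $\Gamma^-$ be given by Lemma~\ref{lem:label} for $f'$ and $\gamma_i(z):=Q'_i(z)$. Define
\[
\psi^-:=\forall\bb i\,\bb p\,\Big(i<h\to\exists\bb q\,\bb w\,\big(q=g'(i)\land\mathrm{Fit}^-\land\forall z\,(z\notin w\to\neg\Gamma^-(\bb i,\bb p,z))\big)\Big),
\]
where $\mathrm{Fit}^-$ says that $\mathrm{tag}^-(w)=(p,q)$, or else that no word in $\{0,1\}^n$ has this tag.

We check that $\psi^+$ holds in $\MM$ with $v_a=a$; the argument for $\psi^-$ is the same. The $Q_i$ are non-constant in $\MM$, so Lemma~\ref{lem:label}(b) applies. Thus for $i<h$, the formula $\neg\Gamma^+$ says that $p\ne f(i)$ or $Q_i(z)$. If $p=f(i)$, let $w$ be the column of $Q_i$. If $p\ne f(i)$, any $w$ with the right tail that satisfies $\mathrm{Fit}^+$ will do, and such a word exists by the definition of $\mathrm{Fit}^+$.

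Conversely, let $\NN$ be a model of size $n$ that satisfies the sentence. Here we use only Lemma~\ref{lem:label}(a), which needs no assumption on $\NN$. Let $P$ be non-constant in $\MM$, with column $\omega$, and let $\omega'$ be its column in $\NN$, read along $v_0,\dots,v_{n-1}$. Apply $\psi^+$ to the index $i$ of $P$ and to $p=f(i)$. The witness $w$ has the same tail as $\omega$. Since $\omega$ has the tag $(p,q)$, the condition $\mathrm{Fit}^+$ forces $\mathrm{tag}^+(w)=\mathrm{tag}^+(\omega)$. Also $w\le\omega'$ bitwise. Likewise, $\psi^-$ gives a word $\tilde w\ge\omega'$ with $\mathrm{tag}^-(\tilde w)=\mathrm{tag}^-(\omega)$. The words $w$ and $\tilde w$ have equally many ones, so $w=\omega'=\tilde w$. This word agrees with $\omega$ in all three parts, and hence $\omega'=\omega$. Together with $\psi^0$, this shows $\NN\cong\MM$.

The size of the sentence is at most
\[
2(k-h)+2h+2h+hr/\rho+o(S)\le4k+kr/\rho+o(S).
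\]
Since $2\sigma=(4-o(1))\rho$ and $k\le S$, this is at most $\max(4k,kn/\rho)+o(S)$. By \eqref{eq:knrho} we are done.
\end{proof}

The error term of Theorem~\ref{thm:upper} grows with $m$. The same tools also give a bound whose error term depends on the vocabulary alone, as in \eqref{eq:old}.

\begin{theorem}\label{thm:constant}
For every $\varepsilon>0$ and all sufficiently large $k$, every model, of any size, satisfies
$C(\MM)\le\min(3m,6m')+(1+\varepsilon)2^k$.
\end{theorem}
\begin{proof}
If only one type is realized, a universal sentence of size $2k$ defines $\MM$. So assume $m<n$. Let $S:=t$, so that $L=k$. In this proof, terms $o(t)$ refer to $k\to\infty$ and do not depend on $n$.

Let $0\le c_0<\dots<c_{A-1}<n$ with $A\le t$, and put $c_{-1}:=0$. Apply Lemma~\ref{lem:label} to $f=0$ and
\[
\gamma_i(z):=\bigvee_{c_{i-1}\le a<c_i}z=x_a ,
\]
where $\gamma_0$ is $z\ne z$ if $c_0=0$. Each $\gamma_i$ has fewer than $n$ disjuncts, so part (b) applies in all models of size $n$. For $i<A$, the formula
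\[
\mathrm{AtMost}(\bb\pi,\bb i):=\exists\overline x\,\forall z\,\Big(\mathrm{Type}(\bb\pi,z)\to\exists\bb i'\bb p\,\big(i'\le i\land\Gamma(\bb i',\bb p,z)\big)\Big)
\]
therefore says that $|\pi|\le c_i$. As $\sum_i(|\gamma_i|+1)\le2c_{A-1}+2$, its size is at most $3c_{A-1}+o(t)$.

First let the $c_i$ be the distinct counts of $\MM$. For each type $\pi$, store by Lemma~\ref{lem:word} the $k$-bit index $i$ with $c_i=|\pi|_\MM$. This costs $tk/\rho+o(t)=t+o(t)$. The sentence
\[
\exists x_*\,\forall\bb\pi\,\exists\bb i\,\big(\Word(\bb\pi,\bb i)\land\mathrm{AtMost}(\bb\pi,\bb i)\big)
\]
bounds every count by its value in $\MM$, and so defines $\MM$. Its size is at most $3m+t+o(t)$.

Next fix a type $\pi^*$ of count $m$, and let the $c_i$ be the distinct counts of the other types, so that $c_{A-1}=m'$. Use the same sentence with $\bb\pi$ restricted by $\pi\ne\pi^*$, and add a conjunct saying that $|\pi|\ge c_i$. This conjunct is trivially true if $c_i=0$. Otherwise it is the negation of $\mathrm{AtMost}$ for the list of the numbers $c_i-1$ with $c_i>0$, where the index is lowered by one if $c_0=0$. The new sentence fixes all counts but one, and so defines $\MM$. Its size is at most $6m'+t+o(t)$.
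\end{proof}

\section{Lower bounds via counting}\label{sec:lower}

We use one lower bound for each of the three tasks named in the introduction. The first was proved with a formula size game.

\begin{proposition}[{\cite[Lemma 1 and Theorem 4]{JKV}}]\label{prop:old}
A sentence that defines $\MM$ has at least $m'$ quantifiers and size at least $3m'-3$.
\end{proposition}

\begin{lemma}\label{lem:polarity}
If $\MM$ has $h$ non-constant predicates, then $C(\MM)\ge2k+2h$.
\end{lemma}
\begin{proof}
Let $\varphi$ define $\MM$. If $\varphi$ has no literal of the form $\neg P(x)$, then it stays true when $P$ is enlarged to $[n]$. The new model must be isomorphic to $\MM$, so $P^\MM=[n]$. Similarly, if $\varphi$ has no literal of the form $P(x)$, then $P^\MM=\emptyset$. Hence $\varphi$ has at least $k+h$ literals. It also has at least one quantifier.
\end{proof}

The third bound charges information to the literals only. This will allow us to add it to the bound on quantifiers in Proposition~\ref{prop:old}.

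\begin{lemma}\label{lem:number}
Let $s\ge k$ and $0\le a\le s$. For each $n$, at most $2^{2a\log s+O(s)}$ isomorphism classes of models of size $n$ are defined by sentences that have size at most $s$ and at most $a$ literals.
\end{lemma}
\begin{proof}
We may assume that the sentence is in prenex form and that its $i$th quantifier binds the $i$th variable. There are $2^{O(s)}$ choices for the prefix and for the tree of connectives. Each literal can be chosen in at most $2(s^2+ks)\le4s^2$ ways. A sentence defines at most one class of models of size $n$.
\end{proof}

\begin{theorem}\label{thm:constant-lower}
For every $\varepsilon\in(0,1)$ and all sufficiently large $k$, there is a model with $m\le2^k/k$ and $C(\MM)>(1-\varepsilon)2^k$.
\end{theorem}
\begin{proof}
Let $M:=\lfloor t/k\rfloor$. The $M^t$ tuples of counts in $\{1,\dots,M\}^t$ have at most $t^2$ different sums. So for some $n$, they give at least $M^t/t^2=2^{(1-o(1))tk}$ pairwise non-isomorphic models of size $n$, as $k\to\infty$. A sentence of size at most $s:=(1-\varepsilon)t$ has at most $s/2$ literals. By Lemma~\ref{lem:number}, such sentences define at most $2^{(1-\varepsilon)tk+O(t)}$ of these models.
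\end{proof}

Theorems~\ref{thm:constant} and~\ref{thm:constant-lower} answer the first question of the introduction.

\begin{corollary}\label{cor:constant}
Let $c^*_k$ be the least number such that $C(\MM)\le\min(3m,6m')+c^*_k$ for all models with $k$ unary predicates. Then $c^*_k\sim2^k$ as $k\to\infty$.
\end{corollary}

\section{Expected description complexity}\label{sec:expected}

We now show that Theorem~\ref{thm:upper} is asymptotically tight for random models. Recall that $H=\EE[D]$, and put
\[
\lambda:=\frac nt,\qquad J:=\frac H{\log H},\qquad G:=\max(3\lambda,\ \lambda+J,\ 4k).
\]
We begin with standard estimates for the multinomial distribution. We include their proofs because we need them uniformly in $k$.

\begin{lemma}\label{lem:entropy}
\begin{enumerate}
\item[(a)] If $t\le n$, then $\EE\big|D-\frac{t-1}2\log\lambda\big|=O(t)$. In particular, $H=\frac{t-1}2\log\lambda+O(t)$.
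\item[(b)] If $t\ge n$, then $H=n\log(t/n)+O(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Stirling's approximation gives $\log j!=j\log(j/e)+\frac12\log(j+1)+O(1)$ for all $j\ge0$. Since $\log(n+1)=\log\lambda+O(t)$, we get
\[
D=\frac{t-1}2\log\lambda+\sum_\pi|\pi|\log\frac{|\pi|}\lambda+\frac12\sum_\pi\log\frac{|\pi|+1}\lambda+O(t).
\]
The first sum is non-negative by convexity. By $\ln x\le x-1$, it is at most $\log e\cdot\sum_\pi(|\pi|-\lambda)^2/\lambda$, which has expectation $(t-1)\log e$. For the second sum, use $|\ln x|\le x+1/x$. As $|\pi|$ is binomial and $\lambda\ge1$, we have $\EE[|\pi|+1]\le2\lambda$ and $\EE[1/(|\pi|+1)]\le t/(n+1)\le1/\lambda$. So each term has expected absolute value $O(1)$. This proves (a).

For (b), note that $0\le\log|\pi|!\le\binom{|\pi|}2$ and $\EE\sum_\pi\binom{|\pi|}2=\binom n2/t\le n$. Hence $H=kn-\log n!+O(n)$.
\end{proof}

\begin{lemma}\label{lem:conc}
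We have $G=\Omega(\sqrt n)$, \ $\EE|D-H|=o(H)$ and $\EE\max_\pi\big||\pi|-\lambda\big|=o(G)$.
\end{lemma}
\begin{proof}
Suppose that $t\le n^{2/3}$. Lemma~\ref{lem:entropy}(a) gives $H=\Theta(t\log n)$ and $\EE|D-H|=O(t)=o(H)$. Also $J=\Omega(t)$, so $G\ge n/t+\Omega(t)=\Omega(\sqrt n)$.

Suppose that $t>n^{2/3}$. For fixed $n$, the entropy $H$ is non-decreasing in $k$, since the isomorphism class of a model determines those of its reducts. The previous case thus gives $H=\Omega(n^{2/3})$, and so $G\ge J=\Omega(\sqrt n)$. Changing the type of one point changes $D$ by at most $\log n$. By the Efron--Stein inequality \cite[Corollary 3.2]{BLM}, a function of $n$ independent variables that each affect it by at most $c$ has variance at most $nc^2/4$. Hence $\EE|D-H|\le\sqrt n\log n=o(H)$.

Finally, the fourth central moment of $|\pi|$ is at most $\lambda+3\lambda^2$. Since $n=O(G^2)$ and $\lambda\le G$,
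\[
\EE\max_\pi\big||\pi|-\lambda\big|\le\big(t(\lambda+3\lambda^2)\big)^{1/4}=(n+3n\lambda)^{1/4}=O(G^{3/4}).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:expected}
Along every sequence of pairs $(n,k)$ with $n\to\infty$,
\[
\EE[C]\sim G=\max\Big(\frac{3n}{2^k},\ \frac n{2^k}+\frac H{\log H},\ 4k\Big).
\]
Moreover, $C/G\to1$ in probability.
\end{theorem}
\begin{proof}
For $x\ge3$, the function $x/\log x$ is increasing and $1/\log x$ is decreasing. So for large $n$ we have $|D/\log D-J|\le|D-H|/\log H$, and therefore
\[
|F(\MM)-G|\le3|m-\lambda|+|D-H|/\log H .
\]
By Lemma~\ref{lem:conc}, $\EE|F-G|=o(G)$. Theorem~\ref{thm:upper} now gives the upper bound, both in expectation and in probability.

Since $C\ge0$, it remains to prove the lower bound in probability. By passing to subsequences, we may assume that the same term attains the maximum in $G$ throughout. By Lemma~\ref{lem:conc} and Markov's inequality, with probability tending to one we have $m'\ge\lambda-o(G)$ and $D\ge(1-o(1))H$.

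If $G=3\lambda$, the claim follows from Proposition~\ref{prop:old}. If $G=4k$, it follows from Lemma~\ref{lem:polarity}, because the expected number of constant predicates is $2^{1-n}k=o(k)$.

Suppose that $G=\lambda+J$. Then $J\ge2\lambda$, so $4k\le G\le\frac32J=o(H)$. Fix $\varepsilon\in(0,\frac12)$ and put $a:=(1-2\varepsilon)J/2$. By Lemma~\ref{lem:number}, the sentences of size at most $G$ with at most $a$ literals define at most
\[
2^{2a\log G+O(G)}\le2^{(1-2\varepsilon)H+o(H)}
\]
classes. A class with $D\ge(1-\varepsilon)H$ has probability at most $2^{-(1-\varepsilon)H}$. So the probability that the random model is defined by such a sentence is at most $2^{-\varepsilon H+o(H)}+o(1)=o(1)$. Every other defining sentence either has size greater than $G$, or has more than $a$ literals and, by Proposition~\ref{prop:old}, at least $m'$ quantifiers. With probability tending to one, we therefore have
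\[
C\ge\min(G,\ m'+2a-1)\ge(1-2\varepsilon)G-o(G).
\]
As $\varepsilon$ was arbitrary, the claim follows.
\end{proof}

We can now answer the second question of the introduction.

\begin{corollary}\label{cor:thresholds}
Along every sequence of pairs $(n,k)$ with $n\to\infty$:
\begin{enumerate}
\item[(a)] $\EE[C]\sim3n/2^k$ if and only if $\limsup2^k/\sqrt n\le2$;
\item[(b)] $\EE[C]\sim4k$ if and only if $\liminf(\log k)/n\ge1/4$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), pass to a subsequence on which $t/\sqrt n\to\alpha\in[0,\infty]$. If $\alpha=0$, then $H=o(\sqrt n\log n)$ by Lemma~\ref{lem:entropy}(a). So $J$ and $k$ are $o(\sqrt n)$, and $G\sim3\lambda$. If $\alpha=\infty$, then $\lambda=o(\sqrt n)=o(G)$. In the remaining case, $H\sim\frac t4\log n$ and $\log H\sim\frac12\log n$. Thus $J\sim t/2$ and
\[
G\sim\max\Big(\frac3\alpha,\ \frac1\alpha+\frac\alpha2\Big)\sqrt n .
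\]
The first term attains the maximum exactly when $\alpha\le2$.

For (b), if $k\le\log^2n$, then $4k=o(G)$. Otherwise $H\sim kn$ and $\lambda=o(1)$, so
\[
G\sim k\cdot\max\Big(4,\ \frac n{\log k+\log n}\Big).\qedhere
\]
\end{proof}

The remaining rows of Table~\ref{tab} follow by substituting Lemma~\ref{lem:entropy} into Theorem~\ref{thm:expected}.

\section{Entropy and description complexity}\label{sec:entropy}

The entropy $H$ and the expected Boltzmann entropy sum to $kn$, as noted in general form in \cite{JKVstacs}. For a wide range of tables, this turns Theorem~\ref{thm:expected} into a direct relation between Boltzmann entropy and description complexity.

\begin{corollary}
Suppose that $n\to\infty$, $2^k/\sqrt n\to\infty$ and $\limsup(\log k)/n\le1/4$. Then
\[
\EE[C]\cdot\log\EE[C]\sim kn-\EE[H_B].
\]
\end{corollary}
\begin{proof}
The proof of Corollary~\ref{cor:thresholds} shows that $\lambda=o(G)$ and $4k\le J+o(G)$. So $\EE[C]\sim J$, and $J\log J\sim H$.
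\end{proof}

In this range, it is the \emph{missing} entropy that has to be paid for. For a fixed vocabulary, it is shown in \cite{JKV} that nearly maximal entropy forces a description complexity linear in $n$. Over growing vocabularies, a model of maximal entropy can instead be among the simplest. The following example is close to the linear size sentence of \cite{HV}.

\begin{proposition}
Let $n=2^k$ and let $\MM$ realize every type once. Then $\MM$ has maximal Boltzmann entropy and $C(\MM)\le8k+3$. Every model has $C\ge2k$, and $\EE[C]=\Theta(2^k/k)$ as $k\to\infty$.
\end{proposition}
\begin{proof}
The class of $\MM$ has $n!$ members, which is the maximum. The sentence
\[
\forall x\forall y\,\Big(x=y\lor\bigvee_{P\in\tau}\big((P(x)\land\neg P(y))\lor(\neg P(x)\land P(y))\big)\Big)
\]
defines $\MM$ and has size $8k+3$. The bound $C\ge2k$ follows from Lemma~\ref{lem:polarity}. A random model realizes at least $n/2$ types on average, so $H=\Theta(n)$ by Lemmas~\ref{lem:def}(b) and~\ref{lem:entropy}(b). Now apply Theorem~\ref{thm:expected}.
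\end{proof}

This model has $D=\Theta(2^k)$, so it also shows that Theorem~\ref{thm:upper}, while tight for almost all models, is not tight for all of them.

\section{Conclusion}\label{sec:conclusion}

We have determined the expected description complexity of a uniformly random unary structure, up to a factor $1+o(1)$ as $n\to\infty$, for any number of predicates. The law $3n/2^k$ of \cite{JKV} extends precisely to $2^k\le(2+o(1))\sqrt n$, and the best additive term in the upper bound of that paper is asymptotically one symbol per type.

Our formulas nest many quantifiers, so they do not settle the corresponding questions for small quantifier rank. The formula of Lemma~\ref{lem:count} also uses many quantifier alternations, and we do not know whether the threshold $2\sqrt n$ moves when their number is bounded. Another open direction is to treat random tables with biased or correlated columns.

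\begin{thebibliography}{99}

\bibitem{Berger}
J.~M. Berger.
A note on error detection codes for asymmetric channels.
\emph{Information and Control}, 4:68--73, 1961.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{CFIKLS}
M.~Carmosino, R.~Fagin, N.~Immerman, P.~Kolaitis, J.~Lenchner, and R.~Sengupta.
On the number of quantifiers needed to define Boolean functions.
In \emph{MFCS 2024}. arXiv:2407.00688.

\bibitem{FR}
J.~Ferrante and C.~W. Rackoff.
\emph{The Computational Complexity of Logical Theories}.
Lecture Notes in Mathematics 718, Springer, 1979.

\bibitem{HV}
L.~Hella and J.~V\"a\"an\"anen.
The size of a formula as a measure of complexity.
In \emph{Logic Without Borders}, De Gruyter, 2015. arXiv:1208.4803.

\bibitem{JKVstacs}
R.~Jaakkola, A.~Kuusisto, and M.~Vilander.
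Relating description complexity to entropy.
In \emph{STACS 2023}. arXiv:2209.12564.

\bibitem{JKV}
R.~Jaakkola, A.~Kuusisto, and M.~Vilander.
Description complexity of unary structures in first-order logic with links to entropy.
In \emph{CSL 2025}, LIPIcs 326, article 17. Statements are numbered as in arXiv:2406.02108.

\bibitem{Lupanov}
O.~B. Lupanov.
On an approach to the synthesis of control systems: the principle of local coding (in Russian).
\emph{Problemy Kibernetiki}, 14:31--110, 1965.

\bibitem{PV}
O.~Pikhurko and O.~Verbitsky.
Descriptive complexity of finite structures: saving the quantifier rank.
\emph{Journal of Symbolic Logic}, 70:419--450, 2005.

\bibitem{Pippenger}
N.~Pippenger.
Information theory and the complexity of Boolean functions.
\emph{Mathematical Systems Theory}, 10, 1977.

\bibitem{RS}
J.~Riordan and C.~E. Shannon.
The number of two-terminal series-parallel networks.
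\emph{Journal of Mathematics and Physics}, 21:83--93, 1942.

\bibitem{Stockmeyer}
L.~J. Stockmeyer.
The polynomial-time hierarchy.
\emph{Theoretical Computer Science}, 3:1--22, 1976.

\bibitem{SM}
L.~J. Stockmeyer and A.~R. Meyer.
Word problems requiring exponential time.
In \emph{STOC 1973}, pages 1--9.

\end{thebibliography}

\end{document}
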